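# The Margin of Unique Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer is uniquely equivariant if it commutes with a given permutation group $G$ and with no other permutation. We ask by how much it can fail to commute with the others. We define its *margin* as the least ratio between the equivariance error of a permutation and the distance of that permutation from $G$. For a convolution on a group of order $n$, the margin is at most $1+o(1)$. We show that every sufficiently large group attains margin $1-\varepsilon$ with a filter that has $O_\varepsilon(\log n)$ non-zero entries, all equal up to sign. The logarithm is necessary for abelian groups, and filters of bounded size suffice exactly for groups with bounded-degree expander Cayley graphs. For actions that are not semi-regular, the margin can be trapped near zero. We construct a group on $N$ inputs that has a uniquely equivariant layer of linear size, but whose best margin remains $\Theta(1/N)$ even with $2^{cN}$ outputs.

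---

Ravanbakhsh, Schneider and Póczos (2017) observed that equivariance alone is a weak requirement, since constant functions satisfy it. They designed parameter-sharing schemes that, for semi-regular actions, are also sensitive to every permutation outside the prescribed group. Their guarantee is qualitative. If we cut a long signal into three pieces and exchange two of them, a short convolution notices this only near the cuts, although the rearrangement is far from every shift. This leads to our question: **how sensitive can an equivariant layer be to the permutations that it is not meant to respect?**

The exact symmetries of architectures have been studied further, for example by Maron et al. (2019) and Hume et al. (2026). In graph theory, Morris and Spiga (2021) proved the conjecture of Babai and Godsil (1982) that almost every Cayley digraph has no unintended automorphism, and Gan et al. (2024) treat the bipartite analogue. Quantitative rigidity is known for the *trivial* group. Random graphs are robustly asymmetric (Kim et al., 2002; O'Donnell et al., 2014), and Goldreich and Wigderson (2021) construct robustly self-ordered graphs of bounded degree. Our margin adapts their definition to weighted layers with a prescribed group.

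The new difficulty is a shortage of randomness. A filter with $O(\log n)$ signs has to defeat $(n!)^2$ pairs of permutations. We place the filter on a small *template* in which a few nodes almost determine the positions of all the others. A permutation then has very few ways to map the template back into the layer, and a few signs rule out all of them.

Section 1 defines the margin, and Section 2 gives a criterion for it to be nearly optimal. Section 3 applies the criterion to dense and sparse designs, and then shows what fails without semi-regularity. Proofs are in Appendix A, and the two standard tools we quote are in Appendix B.

## 1. Group Action and Sensitivity

Let a finite group $G$ act on a set of $N$ inputs and a set of $M$ outputs. A *cell* is a pair $(x,y)$ consisting of an input and an output, and its *color* is its $G$-orbit. A layer is a non-zero real matrix $W=(W(x,y))$ that is constant on colors. The action is *semi-regular* if no element other than the identity fixes an input or an output.

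We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants.

Let $\pi\in S_N\times S_M$ permute the inputs and the outputs, and put $W^\pi(x,y)=W(\pi x,\pi y)$. The **defect** of $\pi$ is

$$\delta(\pi)=\frac{\|W^\pi-W\|^2}{2\|W\|^2}=1-\frac{\langle W,W^\pi\rangle}{\|W\|^2}.$$

This is the mean squared equivariance error on white noise, divided by twice the output energy. A nonlinearity with $\sigma(0)=0$ and slopes in $[a,b]$, where $a>0$, changes that ratio by a factor of at most $(b/a)^2$. We therefore work with $W$ itself.

For $g\in G$, take the fraction of inputs and the fraction of outputs on which $\pi$ and $g$ disagree, and average the two. The **distance** $d(\pi)$ is the minimum of this average over $g$.

**Definition 1.1.** The **margin** of $W$ is
$$\gamma(W)=\min_{d(\pi)>0}\ \frac{\delta(\pi)}{d(\pi)}.$$

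Thus $W$ is uniquely equivariant iff $\gamma(W)>0$.

**Observation 1.1.** *If the cells whose color is changed by $\pi$ carry a fraction $\beta$ of $\|W\|^2$, then $\delta(\pi)\le2\beta$.*

**Example 1.1 (Circular Convolution).** Let $G=\mathbb Z_n$ with $4\mid n$, and let the filter be supported on $[-\rho,\rho]$. Exchange two adjacent quarters of the cycle, on both the input and the output. Then $d=1/2$ and $\beta\le3\rho/n$. Hence $\gamma\le12\rho/n$, whatever the weights are.

The following ceiling tells us what to aim for.

**Proposition 1.2.** *For a semi-regular action with $N=M$, every layer has $\gamma(W)\le1+O(\log N/N)$.*

## 2. Approximate Symmetries of a Layer

The correlation $\langle W,W^\pi\rangle$ has two sources. Cells that keep their color agree because their parameters are tied. The other cells can agree by accident. We call their total contribution the **accidental correlation**:

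$$A(\pi)=\sum_{(x,y):\ \pi\text{ changes its color}}W(x,y)\,W(\pi x,\pi y).$$

Let $U$ be the $N\times N$ matrix with all entries $1/N$.

> **Theorem 2.1.** *Consider a semi-regular action with $N=M$, and a layer whose rows and columns have norm one. Suppose that for some $0<\varepsilon\le1/16$:*
>
> *(i) the matrix $B(x,y)=W(x,y)^2$ satisfies $\|B-U\|_{\rm op}\le\varepsilon$;*
>
> *(ii) any two distinct rows, and any two distinct columns, have inner product at most $\varepsilon$;*
>
> *(iii) $A(\pi)\le\varepsilon N$ for all $\pi$.*
>
> *Then $\gamma(W)\ge1-16\varepsilon$.*

Condition (i) is expansion, which we use much as Shpilka and Wigderson (2006) do in homomorphism testing. The main work is to secure (iii), for which we use random signs.

**Lemma 2.2.** *Let $\xi(s)$, for $s$ in a finite set $S$, be independent uniform signs. Let $f$ be a partial map from $S$ to $S$ without fixed points, and let $a$ be a real vector indexed by its domain. For $t>0$,*
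$$\Pr\Big[\sum_s a_s\,\xi(s)\xi(f(s))>t\|a\|\Big]\le e^{-t^2/4}.$$

## 3. Designs with a Large Margin

### 3.1. Dense Layers

The dense design has one parameter for each color. Choosing only their signs at random is already asymptotically optimal.

> **Theorem 3.1.** *Consider a semi-regular action with $N=M\ge2$, and give each color an independent uniform sign. If $CN^{-1/4}\sqrt{\log N}\le\varepsilon\le1$, then $\gamma(W)\ge1-\varepsilon$ with probability at least $1-e^{-c\varepsilon^2N}$.*

The proof witnesses a bad permutation on a small submatrix, a device familiar from dense graph approximation (Arora et al., 2002). Using the same permutation on both sides gives a statement about digraphs.

**Corollary 3.2.** *Let $G$ have order $N$, let $S\subseteq G$ be uniformly random, and let $\varepsilon$ be as above. With probability at least $1-e^{-c\varepsilon^2N}$, the Cayley digraph of $S$ has the following property for all $j$. Every permutation that differs from each left translation in at least $j$ points changes the adjacency of at least $(1-\varepsilon)jN/2$ ordered pairs.*

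In particular, for large $N$ an unintended automorphism exists with probability at most $e^{-cN}$. This is optimal up to $c$, because $S$ is empty with probability $2^{-N}$. The bound of Morris and Spiga (2021) is $\exp(-\Omega(N^{0.499}/\log^3N))$. It relies on the classification of finite simple groups, which is not needed here.

### 3.2. Sparse Layers

Let the inputs and the outputs both be $G$, of order $n$. A layer then has the form $W(x,y)=w(x^{-1}y)$. We call the elements of the support $S$ of $w$ its **taps**. Our main result is that logarithmically many taps do as well as all of them.

> **Theorem 3.3.** *For every $\varepsilon\in(0,1)$, every group of order $n\ge n_0(\varepsilon)$ has a filter $w:G\to\{0,\pm1\}$ with at most $C\varepsilon^{-4}\log(2/\varepsilon)\log n$ taps and margin at least $1-\varepsilon$.*

A **template** is a bipartite graph with $q$ input nodes and $r$ output nodes, in which every output node has degree $D$. Its input nodes carry elements $u_i\in G$, and its output nodes carry elements $v_j\in G$. The edge $ij$ has the *label* $u_i^{-1}v_j$, and these labels must be distinct. The *copy* of the template at $g\in G$ consists of the cells $(gu_i,gv_j)$, where $ij$ ranges over the edges.

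**Lemma 3.4.** *Let $S$ be partitioned into the label sets of $m$ templates with parameters $q,r,D$. Suppose that any two distinct inputs of the layer have at most $\kappa\ge1$ common neighbors. Fix magnitudes $|w(s)|$ that are constant on each template, and choose the signs independently and uniformly. Then*
$$A(\pi)\le(\varepsilon+D^{-1/2})\|W\|^2\quad\text{for all }\pi,$$
*except with probability at most*
$$m\,(2q|S|^2)^q\,(\kappa D^2)^r\,e^{-\varepsilon^2rD/4}.\tag{1}$$

The order of the group does not appear in (1). Each output node costs $\log(\kappa D^2)$ in the exponent and supplies $D$ random signs. Input nodes cost more, so we use a template with few of them. Its inputs are points of a finite plane and its outputs are lines. Expansion then comes from the argument of Alon and Roichman (1994), in the form given by Landau and Russell (2004).

### 3.3. Multiple Channels and Expansion

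Extra channels cannot replace taps. For a semi-regular action, choose orbit representatives and write the layer as $W((x,a),(y,b))=w_{ab}(x^{-1}y)$, where $a,b$ index channels. Let $\nu$ be the probability measure on $G$ proportional to $\sum_{a,b}w_{ab}^2$. The taps are now the support of $\nu$.

Write $\partial_sX$ for the number of $x\in G$ such that exactly one of $x$ and $xs$ lies in $X$, and put

$$h(\nu)=\min_{0<|X|\le n/2}\ \frac1{|X|}\sum_s\nu(s)\,\partial_sX .$$

> **Proposition 3.5.** *If $n=|G|\ge3$, then $\gamma(W)\le18\,h(\nu)$, for any numbers of channels.*

**Corollary 3.6.** *If $G$ is also abelian, a layer with margin $\gamma>0$ has at least $\log n/\log(1+108/\gamma)$ taps.*

So the dependence on $n$ in Theorem 3.3 is optimal. Conversely, any fixed amount of expansion can be turned into a nearly optimal margin.

> **Theorem 3.7.** *For all $k$ and all $\eta,\varepsilon>0$, there are $k'$ and $n_0$ with the following property. If a group of order at least $n_0$ carries a probability measure $\nu$ on at most $k$ elements with $h(\nu)\ge\eta$, then it has a single-channel layer with at most $k'$ taps and margin at least $1-\varepsilon$.*

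Together, Proposition 3.5 and Theorem 3.7 settle the bounded case. Take a sequence of groups whose orders tend to infinity, and disregard finitely many terms. It has layers with boundedly many taps and margins bounded away from zero iff it has bounded-degree expander Cayley graphs. When it does, the margin can be amplified to $1-\varepsilon$ while the number of taps stays bounded.

**Example 3.1 (Symmetric Groups).** The groups $S_m$ have bounded-degree expander Cayley graphs (Kassabov, 2007). For large $m$, group convolution on $S_m$ therefore reaches margin $0.99$ with a number of taps independent of $m$.

### 3.4. Beyond Semi-Regular Actions

For a general action, one might hope to amplify a small margin by adding outputs. This can fail even if we are free to choose the output action.

> **Theorem 3.8.** *For every large even $N$, there is an elementary abelian $2$-group $G$ acting on $N$ inputs such that:*
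>
> *(a) some layer with $O(N)$ outputs and $O(N)$ edges has margin at least $c/N$;*
>
> *(b) for every action of $G$ on at most $2^{cN}$ outputs, every layer has margin at most $C/N$.*

The group is a sparse linear code with independent checks, and the layer in (a) uses the gadget of Cai et al. (1992). Ben-Sasson et al. (2005) showed that such codes are hard to test, by considering words that violate a single check. We use the same words. The additional point is that an output orbit may see a linear number of checks, so we must repair its view while changing very little of its weight.

## 4. Conclusion

For group convolution, unique equivariance can be made asymptotically as strong as possible with two parameter values and logarithmic fan-in. Expansion decides whether the fan-in can be bounded. Without semi-regularity, a group may be easy to realize exactly and yet have no robust layer of subexponential size.

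Our constructions are randomized, and we have not optimized their dependence on $\varepsilon$. All results concern a single layer. In particular, Theorem 3.8 does not address hidden layers.

## A. Proofs

**Proof of Observation 1.1.** Normalize $\|W\|=1$. The matrices $W$ and $W^\pi$ agree on the cells that keep their color. Each therefore has squared norm $\beta$ on the remaining cells, and $\|W-W^\pi\|^2\le4\beta$. ∎

**Proof of Proposition 1.2.** Choose $\pi$ uniformly. Then $\mathbb E\langle W,W^\pi\rangle=(\sum W(x,y))^2/N^2\ge0$, so $\mathbb E\delta\le1$.

A uniform permutation agrees with a given one in at least $j$ points with probability at most $1/j!$. Since $|G|\le N$, taking $j=O(\log N)$ with $j!\ge N^2$ gives $\mathbb Ed\ge1-O(\log N/N)$. Finally, $\gamma\,\mathbb Ed\le\mathbb E\delta$. ∎

**Proof of Theorem 2.1.** We have $\|W\|^2=N$. Let $X$ be a set of inputs and $Y$ a set of outputs, with $|X|+|Y|=2tN$. Condition (i) gives

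$$\sum_{X\times Y}W^2\le\frac{|X||Y|}N+\varepsilon\sqrt{|X||Y|}\le(t^2+\varepsilon t)N.\tag{2}$$

Fix $\pi$ and write $d=d(\pi)$.

**I) Suppose $d\ge1/8$.** Let $X_g$ and $Y_g$ be the sets of inputs and outputs on which $\pi$ agrees with $g$, and put $t_g=(|X_g|+|Y_g|)/(2N)$. By semi-regularity the $X_g$ are disjoint, and so are the $Y_g$. Thus $\sum_gt_g\le1$, while $t_g\le1-d$ by the definition of $d$.

The cells that keep their color form $\bigcup_gX_g\times Y_g$. By (2), they contribute at most $(1-d+\varepsilon)N$ to $\langle W,W^\pi\rangle$. Adding (iii), we get $\delta\ge d-2\varepsilon\ge(1-16\varepsilon)d$.

**II) Suppose $d<1/8$.** Replacing $\pi$ by $g^{-1}\pi$ changes neither $\delta$ nor $d$, so we may assume that the nearest element of $G$ is the identity. Let $X$ and $Y$ be the sets of moved inputs and outputs. Both are $\pi$-invariant, and $|X|+|Y|=2dN$. Put $\theta=\sum_{X\times Y}W^2$.

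The cells of $X^c\times Y^c$ contribute exactly $N-2dN+\theta$ to $\langle W,W^\pi\rangle$. Those of $X\times Y$ contribute at most $\theta$, by Cauchy–Schwarz. By (ii) and Cauchy–Schwarz, those of $X\times Y^c$ contribute

$$\sum_{x\in X}\sum_{y\notin Y}W(x,y)W(\pi x,y)\le\varepsilon|X|+\sum_{X\times Y}|W(x,y)W(\pi x,y)|\le\varepsilon|X|+\theta.$$

Likewise $X^c\times Y$ contributes at most $\varepsilon|Y|+\theta$. Using (2),
$$\delta\ge2d(1-\varepsilon)-4(d^2+\varepsilon d)=d\,(2-6\varepsilon-4d)\ge d.\qquad∎$$

**Proof of Lemma 2.2.** The edges $\{s,f(s)\}$ form a loopless multigraph with at most one cycle in each component. Removing one edge from each cycle leaves a forest, and the removed edges form a matching. Along the edges of any forest, the products $\xi(s)\xi(f(s))$ are independent uniform signs.

Split the sum accordingly as $Z_1+Z_2$. By Cauchy–Schwarz and $\cosh z\le e^{z^2/2}$,
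$$\mathbb Ee^{\lambda(Z_1+Z_2)}\le\big(\mathbb Ee^{2\lambda Z_1}\,\mathbb Ee^{2\lambda Z_2}\big)^{1/2}\le e^{\lambda^2\|a\|^2}.$$
If $a\ne0$, apply Markov's inequality with $\lambda=t/(2\|a\|)$. The case $a=0$ is trivial. ∎

**Proof of Theorem 3.1.** Write $W=\xi/\sqrt N$, where $\xi(x,y)$ is the sign of the color of $(x,y)$. We verify the conditions of Theorem 2.1. Condition (i) holds because $B=U$.

By semi-regularity, the colors within any row or column are distinct. Lemma 2.2 therefore applies to the inner product of two rows or two columns. It shows that (ii) fails with probability at most $N^2e^{-\varepsilon^2N/4}$.

For (iii), put $k=\lfloor\sqrt{N/2}\rfloor$. Sample inputs $x_1,\dots,x_k$ and outputs $y_1,\dots,y_k$ independently and uniformly. Call $(i,j)$ *lone* if no other pair of indices gives a cell of the same color. Two different pairs give the same color with probability at most $1/N$, so $(i,j)$ is lone with probability $p\ge1/2$.

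This probability is unchanged if we condition on $(x_i,y_j)$. Indeed, identify each side with a union of copies of $G$. Right multiplications and permutations of the copies, applied to either side alone, commute with $G$ and so permute the colors. Together they act transitively on cells.

Now fix the signs, and suppose $A(\pi)>\varepsilon N$ for some $\pi$. Let $Z$ be the sum of $\xi(x_i,y_j)\xi(\pi x_i,\pi y_j)$ over the lone pairs whose color is changed by $\pi$. Its expectation over the sample is $pk^2A(\pi)/N$. Hence some sample has $Z>\varepsilon k^2/2$.

As a function of the signs, $Z$ is determined by the $4k$ nodes $x_i,y_j,\pi x_i,\pi y_j$. For each choice of these nodes, it has the form in Lemma 2.2, with $\|a\|\le k$. So (iii) fails with probability at most $N^{4k}e^{-\varepsilon^2k^2/16}$.

Replace $\varepsilon$ by $\varepsilon/16$. In the stated range, the two failure probabilities sum to at most $e^{-c\varepsilon^2N}$. ∎

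**Proof of Corollary 3.2.** Let $W(x,y)$ be $1$ if $x^{-1}y\in S$ and $-1$ otherwise. A permutation that changes the adjacency of $m$ ordered pairs has defect $2m/N^2$. Apply Theorem 3.1. ∎

**Proof of Lemma 3.4.** Fix $\pi$, a template, and its copy at $g$. Put $x_i=\pi(gu_i)$ and $y_j=\pi(gv_j)$. Call an edge $ij$ *live* if $x_i^{-1}y_j\in S$. Call an output node *anchored* if it has at least two live edges. The *pattern* of the copy is the partial map
$$f:\ u_i^{-1}v_j\longmapsto x_i^{-1}y_j,$$
defined on the labels of live edges at anchored nodes. The set of patterns that arise, over all $\pi$ and $g$, does not depend on the signs.

**I) There are at most $(2q|S|^2)^q(\kappa D^2)^r$ patterns.** Join two input nodes if they have live edges to a common output node, and choose a rooted spanning forest of this graph. For each input node $i$, record either that it is a root, or its parent $i'$ together with $x_{i'}^{-1}x_i\in SS^{-1}$. There are at most $2q|S|^2$ choices per node. These records determine the components, and they determine $x_i^{-1}x_{i'}$ whenever $i$ and $i'$ lie in one component.

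For each output node $j$, record either that it is not anchored, or two live neighbors $i,i'$ together with $x_i^{-1}y_j$. The labels at $j$ are distinct, so $u_i\ne u_{i'}$ and hence $x_i\ne x_{i'}$. The element $x_i^{-1}y_j$ is a common neighbor of the two known inputs $1$ and $x_i^{-1}x_{i'}$. So there are at most $1+\kappa\binom D2\le\kappa D^2$ choices per node.

These records determine the pattern. To see this, let $j$ be anchored with recorded neighbor $i$, and let $l$ be any neighbor of $j$. If $l$ is outside the component of $i$, then $lj$ is not live. Otherwise $x_l^{-1}y_j=(x_l^{-1}x_i)(x_i^{-1}y_j)$ is known.

**II) The signs defeat every pattern.** Apply Lemma 2.2 with $a_s=|w(f(s))|$ and $t=\varepsilon\sqrt{rD}$. Except with the probability in (1), every pattern of every template satisfies

$$\sum_{f(s)\ne s}\xi(s)\,w(f(s))\le\varepsilon\sqrt{rD}\,\Big(\sum_s w(f(s))^2\Big)^{1/2},\tag{3}$$

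where $\xi(s)$ is the sign of $w(s)$.

Consider a copy on which $W$ has magnitude $\omega$. Let $R=\omega\sqrt{rD}$ and $R'$ be the norms of $W$ and $W^\pi$ on this copy. By (3), the anchored nodes contribute at most $\varepsilon RR'$ to $A(\pi)$. The other output nodes have at most $r$ live edges in total, so they contribute at most $\omega\sqrt r\,R'=D^{-1/2}RR'$.

The copies of all the templates partition the support of $W$. By Cauchy–Schwarz, the sum of $RR'$ over all copies is at most $\|W\|^2$. ∎

**Proof of Theorem 3.3.** It suffices to obtain margin $1-32\varepsilon$ for $\varepsilon\le1/32$. Choose $D=O(\varepsilon^{-2}\log(2/\varepsilon))$ with $\log(2D^2)\le\varepsilon^2D/8$. In particular $D^{-1/2}\le\varepsilon$. Let $p$ be the least prime with $p^2\ge8\varepsilon^{-2}\log(8n)$. Then $p^2=O(\varepsilon^{-2}\log n)$, and $p\ge D$ for large $n$.

The input nodes of the template are the points of $\{1,\dots,D\}\times\mathbb F_p$. The output nodes are the pairs $(a,b)\in\mathbb F_p^2$, and $(a,b)$ is joined to the $D$ points $(l,al+b)$. Two lines share at most one point, so the template has no $4$-cycle.

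Choose all $u_i$ and $v_j$ independently and uniformly in $G$, and write $s_e$ for the label of an edge $e$. An equation in which one of these variables occurs exactly once holds with probability $1/n$. There are only $Dp^2=O_\varepsilon(\log n)$ edges, so the labels are distinct with probability $1-o(1)$.

**I) Common neighbors.** The common neighbors of inputs $x\ne x'$ correspond to pairs $(e_1,e_2)$ with $s_{e_1}s_{e_2}^{-1}=x^{-1}x'$. Suppose that the labels are distinct and that
$$s_{e_1}s_{e_2}^{-1}=s_{e_3}s_{e_4}^{-1}\ne1,\qquad (e_3,e_4)\notin\{(e_1,e_2),(e_2,e_1)\}.$$
Then $e_1\ne e_2$, $e_3\ne e_4$, $e_1\ne e_3$ and $e_2\ne e_4$. So at least three distinct edges occur, and at most one is repeated.

These edges form a forest, so two different edges among them have a leaf as an endpoint. One of the two is not repeated, and the variable at its leaf occurs exactly once in the equation. By a union bound over the $O_\varepsilon(\log^4n)$ quadruples, no such equation holds, with probability $1-o(1)$.

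Any two inputs then have at most two common neighbors. The same argument, applied to $s_{e_1}^{-1}s_{e_2}$, gives this for outputs as well.

**II) Expansion.** Give every tap magnitude $(Dp^2)^{-1/2}$. When the labels are distinct, $B=p^{-2}\sum_jB_j$, where $B_j$ is the average of the $D$ permutation matrices of the labels at the output node $j$. Given the $u_i$, the matrices $B_j-U$ are independent, have mean zero, and have operator norm at most one. By Fact B.1, their average has operator norm above $\varepsilon$ with probability at most $2ne^{-\varepsilon^2p^2/8}\le1/4$.

**III) Signs.** Fix distinct labels for which I and II succeed. For large $n$, conditions (i) and (ii) then hold for any signs, since the inner products in (ii) are at most $2/(Dp^2)$.

Apply Lemma 3.4 with $m=1$, $\kappa=2$, $q=Dp$ and $r=p^2$. The logarithm of (1) is at most
$$Dp\log(2D^3p^5)-\varepsilon^2Dp^2/8,$$
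which tends to $-\infty$ as $n$ grows. So some choice of signs gives $A(\pi)\le2\varepsilon n$ for all $\pi$. Theorem 2.1 gives margin at least $1-32\varepsilon$, and rescaling the weights to $\pm1$ does not change the margin. ∎

**Proof of Proposition 3.5.** Let $X$ attain $h=h(\nu)$, and put $Y=G\setminus X$. Averaging over $g\ne1$, we find such an element with
$$|Y\cap gY|\ge\frac{|Y|(|Y|-1)}{n-1}\ge\frac{|X|}3 .$$

Define $\pi x=gx$ on $X$, and $\pi x=x$ on $Y\cap gY$. For $x\in gX\setminus X$, put $\pi x=g^{-j(x)}x$, where $j(x)$ is the largest $j$ such that $g^{-1}x,\dots,g^{-j}x$ all lie in $X$. This is a permutation. Along each cycle of $g$, it rotates every maximal run of $X$ together with the point that follows the run, and it rotates any cycle contained in $X$.

Apply $\pi$ to every input and output channel. A translation other than $g$ disagrees with $\pi$ on all of $X$, and $g$ disagrees with it on all of $Y\cap gY$. Hence $d(\pi)\ge|X|/(3n)$.

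A pair $(x,xs)$ keeps its color unless one of the following holds:

- it crosses the boundary of $X$;
- it crosses the boundary of $gX$;
- both points lie in $gX\setminus X$, and $j(x)\ne j(xs)$.

Each of the first two cases accounts for $\partial_sX$ pairs. In the third case, let $j$ be the smaller of the two values. Then $g^{-j-1}(x,xs)$ crosses the boundary of $X$. We recover $(x,xs)$ from this pair by applying $g$ until both points first lie outside $X$. So the third case accounts for at most $\partial_sX$ pairs as well.

Observation 1.1 now gives $\delta(\pi)\le6h|X|/n\le18h\,d(\pi)$. ∎

**Proof of Corollary 3.6.** Suppose there are $k$ taps, and let $q$ be the largest integer with $q^k<n$. Apply the pigeonhole principle to the values of the $n$ characters $G\to\mathbb R/\mathbb Z$ on the taps. This gives a non-trivial character $\chi$ whose value on every tap is within $1/q$ of $0$.

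Let $X$ be the preimage of a uniformly random half-open half-circle. Both $X$ and its complement have at least $n/3$ elements, and $\mathbb E\,\partial_sX\le2n/q$ for each tap $s$. Thus $h(\nu)\le6/q$, and so $q\le108/\gamma$. Finally, $n\le(q+1)^k$. ∎

**Proof of Theorem 3.7.** Again it suffices to obtain margin $1-32\varepsilon$ for $\varepsilon\le1/32$. Consider the walk that stays put with probability $1/2$, and otherwise multiplies on the right by $s$ or $s^{-1}$, with equal probability, for $s\sim\nu$. Its conductance is at least $\eta/4$. By Fact B.2, after $\ell=\lceil32\eta^{-2}\log(1/\varepsilon)\rceil$ steps its transition matrix is within $\varepsilon$ of $U$ in operator norm. Let $\mu$ be the distribution of the product of $\ell$ steps. Its support $T$ has at most $(2k+1)^\ell$ elements.

Let $D$ be large in terms of $k,\eta,\varepsilon$. If $n>D^4|T|^2$, a random choice of $u_1,\dots,u_D$ and $v_1,\dots,v_D$ makes all the elements $u_i^{-1}v_jt$, for $t\in T$, distinct with positive probability. Take these elements as the set $S$ of taps, with magnitudes $\sqrt{\mu(t)}/D$ and independent uniform signs.

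The matrix $B$ is the product of two doubly stochastic matrices and the transition matrix of $\mu$. So (i) holds.

The inner product of two distinct rows is $\sum_sw(s)w(zs)$ for some $z\ne1$, and it vanishes identically for all but $|S|^2$ values of $z$. The vector of coefficients $|w(s)w(zs)|$ has norm at most $1/D$. Columns behave in the same way. By Lemma 2.2, (ii) fails with probability at most $2|S|^2e^{-\varepsilon^2D^2/4}$.

For each $t\in T$, the elements $u_i$ and $v_jt$ define a complete bipartite template. Apply Lemma 3.4 with $m=|T|$, $q=r=D$ and $\kappa=|S|$. It gives $A(\pi)\le2\varepsilon n$ for all $\pi$, except with probability $\exp(O(D\log(D|T|))-\varepsilon^2D^2/4)$.

For large $D$ the failure probabilities sum to less than one, and Theorem 2.1 applies. ∎

**Proof of Theorem 3.8.** Put $b=N/2$ and $r=\lfloor b/128\rfloor$. Fix an absolute constant $0<\eta\le1/384$ so small that the number of words in $\mathbb F_2^b$ of weight at most $2\eta b$ is $o(0.9^{-r})$. Then fix a large constant integer $\Delta\ge1/\eta$.

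**I) The code.** Choose $r$ independent *checks*. Each is a list of $\Delta$ independent uniform bit positions, and it requires the listed bits to sum to zero. A bit is *private* for a set of checks if it occurs exactly once in their combined lists. Put $j_0=b/(128\Delta)$. We claim that, with positive probability, all of the following hold.

1. Every set of $j\le j_0$ checks has at least $2\Delta j/3$ private bits.
2. The sum of any set of more than $j_0$ checks has weight greater than $\eta b$.
3. At least half of the checks $q$ are *far*, meaning that every word that violates $q$ alone has weight greater than $\eta b$.

For property 1, put $z=64j\Delta/b\le1/2$. A given set fails only if more than $j\Delta/6$ of its entries repeat an earlier entry. This has probability at most $2^{j\Delta}(j\Delta/b)^{j\Delta/6}=z^{j\Delta/6}$. There are at most $(64e\Delta/z)^j$ sets of size $j$. For large $\Delta$ the product is at most $z^j\le(64j\Delta/b)2^{1-j}$, and the sum over $j$ is $o(1)$.

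For property 2, fix a set of checks and a target word, and condition on all but $r$ of the entries. To reach the target, the running sum must stay within distance $r$ of it, and at least half of the remaining entries must reduce that distance. Each does so with probability at most $r/b\le1/128$. So the target is reached with probability at most $2^r128^{-r/2}\le4^{-r}$. A union bound over the $2^r$ sets and the targets of weight at most $\eta b$ gives failure probability $o(1)$.

For property 3, a word with weight in $(b/(8\Delta),2\eta b]$ violates a random check with probability at least $(1-e^{-1/4})/2>0.1$. Fix $q$. With probability $1-o(1)$, no such word satisfies all the checks other than $q$. In that case, the words of weight at most $\eta b$ that satisfy those checks form a subspace, and they all have weight at most $b/(8\Delta)$.

The average weight in a subspace is half the size of its support, so this support has at most $b/(4\Delta)$ bits. The check $q$ is independent of it and avoids it with probability at least $3/4$. When this happens, $q$ is far. By Markov's inequality, property 3 holds with probability at least $1/2-o(1)$.

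Fix checks with all three properties. By properties 1 and 2 they are linearly independent, so for each $q$ there is a word $y_q$ that violates $q$ alone. Let $G$ be the code defined by the checks. A word $z$ acts on the inputs $\{1,\dots,b\}\times\mathbb F_2$ by $(i,a)\mapsto(i,a+z_i)$.

**II) Proof of (a).** For each $i<b$, create a fixed output. Join it with weight $2$ to both inputs of pair $i$, and with weight $3$ to both inputs of pair $i+1$.

The support of a check consists of the bits listed an odd number of times. For each check and each even-weight assignment $a$ to its support, create an output joined with weight $1$ to the inputs $(i,a_i)$. The code acts on these assignments by addition.

The weights $2$ and $3$ force a symmetry to preserve pair $1$, then pair $2$, and so on. It therefore acts on the inputs by adding a word. Distinct checks have distinct supports, so the remaining outputs force this word to lie in $G$. All columns are distinct, so the output permutation is determined too.

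The weights are integers and $\|W\|^2=O(N)$. Every $\pi$ outside $G$ thus has defect at least $c/N$, while $d(\pi)\le1$.

**III) Small sets of bits.** Let $I$ be a set of at most $\eta b$ bits. We use a closure argument in the style of Alekhnovich and Razborov (2003). Call a set of at most $j_0$ checks *trapped* if all its private bits lie in $I$. By property 1, a trapped set has size at most $3|I|/(2\Delta)\le j_0/2$. The union of two trapped sets is therefore trapped, and there is a largest trapped set $J$.

By property 2, every word of $G^\perp$ supported in $I$ is the sum of a trapped set, and hence a sum of checks from $J$. This has two consequences:

- $\dim G|_I\ge|I|-|J|\ge|I|/2$.
- If a word $e$ has the same values as $y_q$ on the checks of $J$, then $y_q+z$ agrees with $e$ on $I$ for some $z\in G$.

We now construct random words $e_q$ with these check values such that

$$\sum_q\Pr[e_q(i)=1]\le1\quad\text{for every bit }i.\tag{4}$$

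For $q\notin J$, take $e_q=0$. Using property 1 repeatedly, order $J$ as $q_1,\dots,q_j$ so that $q_l$ contains a set $P_l$ of at least $2\Delta/3$ bits that are private for $\{q_l,\dots,q_j\}$. The sets $P_l$ are disjoint.

Choose pivots $p_l\in P_l$ independently and uniformly. The checks of $J$, restricted to the pivots, form a unitriangular system. For $q\in J$, let $e_q$ be the unique word supported on the pivots that violates $q$ and no other check of $J$.

Let $f_l$ be the number of $q$ with $e_q(p_l)=1$. By back-substitution, $f_l$ depends only on $p_{l+1},\dots,p_j$, and
$$f_l\le1+\sum_{l'>l}\mathbf 1[p_{l'}\text{ occurs in }q_l]\;f_{l'}.$$
Here $f_{l'}$ is independent of $p_{l'}$, and $q_l$ has at most $\Delta/3$ bits outside $P_l$. Downward induction on $l$ gives
$$\mathbb Ef_l\le1+\frac{\Delta/3}{2\Delta/3}\cdot2=2 .$$
For $i\in P_l$, the sum in (4) equals $\mathbb Ef_l/|P_l|\le3/\Delta$. For all other bits it is zero. This proves (4).

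**IV) Proof of (b).** Take any action on at most $2^{\eta b/4}$ outputs, and any layer with $\|W\|=1$. Since $G$ is abelian, all points of an output orbit $O$ have the same stabilizer $G_O$. Let $I_O$ be the set of bits on which $G_O$ vanishes. Then
$$\dim G|_{I_O}\le\log_2|O|\le\eta b/4 .$$
It follows that $|I_O|\le\eta b$. Otherwise, a subset of size $\lfloor\eta b\rfloor$ would contradict the dimension bound in III.

Apply III to each $I_O$. This gives random words $e_{q,O}$ and codewords $z_{q,O}$ such that $y_q+z_{q,O}=e_{q,O}$ on $I_O$. Let $\pi_q$ act on the inputs by $y_q$, and on each orbit $O$ by $z_{q,O}$.

By equivariance, on the block between pair $i$ and the orbit $O$, the matrix $W^{\pi_q}$ is obtained from $W$ by exchanging the two inputs exactly when $(y_q+z_{q,O})_i=1$. If $i\notin I_O$, this exchange has no effect, because an element of $G_O$ performs it. Let $m_{O,i}$ be the squared norm of $W$ on the block. Then
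$$\delta(\pi_q)\le2\sum_O\sum_{i\in I_O}m_{O,i}\,\mathbf 1[e_{q,O}(i)=1].$$

By (4), $\sum_q\mathbb E\,\delta(\pi_q)\le2$. At least $r/2$ checks are far, so some far check $q$ and some outcome give $\delta(\pi_q)\le4/r$. For this check, $y_q$ differs from every codeword in more than $\eta b$ bits, so $d(\pi_q)\ge\eta/2$. Hence $\gamma(W)\le8/(\eta r)=O(1/N)$. ∎

## B. Background on Concentration and Expansion

**Fact B.1** (Tropp, 2012, Theorem 1.3, applied to Hermitian dilations). If $X_1,\dots,X_r$ are independent real $n\times n$ matrices with $\mathbb EX_j=0$ and $\|X_j\|_{\rm op}\le1$, then
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|_{\rm op}\ge\varepsilon r\Big]\le2n\,e^{-\varepsilon^2r/8}.$$

**Fact B.2** (Sinclair and Jerrum, 1989). Let $P$ be a symmetric stochastic $n\times n$ matrix with diagonal entries at least $1/2$, and let
$$\Phi=\min_{0<|X|\le n/2}\ \frac1{|X|}\sum_{x\in X,\ y\notin X}P(x,y)$$
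be its conductance. Then $\|P-U\|_{\rm op}\le1-\Phi^2/2$, where $U$ has all entries $1/n$.
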